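\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,esint}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title[A short proof of the stability of optimal transport]{A short proof of the stability of optimal transport\\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

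\begin{abstract}
Kitagawa, Letrouit and M\'erigot showed that, on a Riemannian manifold, the Kantorovich potential and the optimal transport map from a fixed density on a John domain are H\"older functions of the target measure. We give a short and elementary proof of their theorem, with the optimal exponents. Both bounds come from a single inequality, obtained by averaging a potential over geodesic spheres whose radius varies with the center. A constant radius gives the stability of maps. A radius proportional to the difference of the two potentials gives the stability of potentials.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and setting}

Let $M$ be a smooth, connected and complete\footnote{Completeness is implicit in \cite[Theorem 1.2]{KLM} and explicit in \cite[Proposition 3.3]{KLM}, from which that theorem is deduced. It is needed for the statement to make sense. In the slit plane $\R^2\setminus((-\infty,0]\times\{0\})$, every point near $(-2,1)$ is equidistant from $(-1,-2)$ and $(-2,-1)$, so optimal maps onto these two points are not unique.} Riemannian manifold of dimension $d$, and let $c(x,y)=\frac12\dist(x,y)^2$. Given compactly supported probability measures $\rho$ and $\mu$ on $M$, Monge's problem asks for a map $T$ which minimizes $\int c(x,T(x))\dd\rho(x)$ under the constraint $T_\#\rho=\mu$. For absolutely continuous $\rho$, it was solved by Brenier \cite{Brenier} in $\R^d$ and by McCann \cite{McCann} on manifolds. The minimizer is unique $\rho$-a.e., and has the form
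$$
T_\mu(x)=\exp_x(-\nabla\phi_\mu(x)),
$$
where $\phi_\mu$ is a $c$-transform (see Theorem \ref{t:mccann}). We normalize $\phi_\mu$ by $\int\phi_\mu\dd\rho=0$ and call it the \emph{Kantorovich potential} from $\rho$ to $\mu$.

In numerical and statistical applications $\mu$ is only known approximately, and one needs to bound the resulting error on $\phi_\mu$ and $T_\mu$. On general manifolds, the first such bounds valid for arbitrary targets are due to Kitagawa, Letrouit and M\'erigot \cite{KLM}. The purpose of this paper is to give a simple proof of their theorem.

\subsection{Main result}

The source measure lives on a domain of the following kind. Examples are bounded connected Lipschitz domains, and $M$ itself when it is compact.

\begin{definition}[John domains]\label{d:john}
A bounded open set $\X\subset M$ is a John domain if, for some $x_0\in\X$ and $\eta>0$, each $x\in\X$ is the starting point of a unit-speed rectifiable curve $\gamma:[0,\ell(\gamma)]\to\X$ which ends at $x_0$ and satisfies $\dist(\gamma(t),M\setminus\X)\geq\eta t$ for all $t$.
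\end{definition}

\begin{theorem}[Main result]\label{t:main}
Let $\X\subset M$ be a John domain and let $\Y\subset M$ be compact. Let $\rho$ be a probability measure on $\X$ whose density with respect to the Riemannian volume lies between two positive constants $m_\rho$ and $M_\rho$. Then there is $C>0$ such that, for all $\mu,\nu\in\Prob(\Y)$,
\begin{equation}\label{e:potentials}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\leq C\,W_1(\mu,\nu)^{1/2}
\end{equation}
and
\begin{equation}\label{e:maps}
\int_M\dist(T_\mu(x),T_\nu(x))^2\dd\rho(x)\leq C\,W_1(\mu,\nu)^{1/2}.
\end{equation}
For \eqref{e:maps}, it suffices that $\X$ be bounded and that the density be bounded above.
\end{theorem}

This contains \cite[Theorem 1.2]{KLM}, which consists of \eqref{e:potentials} and, when $\partial\X$ has finite $(d-1)$-dimensional Hausdorff measure, of \eqref{e:maps} with exponent $1/6$. Indeed $W_1^{1/2}\leq\diam(\Y)^{1/3}\,W_1^{1/6}$ on $\Prob(\Y)$. The stronger form stated above is not new: it is the Riemannian case of results of Han and Zhu \cite[Theorems 1.1 and 1.2]{HZ3}, who also show that both exponents are optimal when $d\geq2$. Our contribution is the proof.

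\subsection{Related works}

In $\R^d$, quantitative stability was developed in \cite{Gigli}, \cite{Berman}, \cite{MDC} and \cite{DM}, and John domains were reached in \cite{LM} by gluing local variance inequalities. The proof in \cite{KLM} regularizes the Kantorovich functional, derives its strong concavity on small balls from a Riemannian Pr\'ekopa--Leindler inequality, and glues the local bounds along Boman chains. It then passes from potentials to maps with a Crofton-type formula. A regularization by the heat kernel, which also works in RCD spaces, is used in \cite{HZ1}, \cite{HZ2}.

M\'erigot \cite{Merigot} later proved \eqref{e:maps} in $\R^d$ without going through \eqref{e:potentials}. In this approach, $|T_\mu-T_\nu|$ is bounded by a duality gap divided by a length $h$, plus the oscillation of a subdifferential at scale $h$, which is estimated as in \cite{CDM}; see also \cite[Section 2]{Ford}. A related argument, in which the Brenier potential is regularized, appears in \cite{WW}.

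The closest work, and the simplest previous proof of Theorem \ref{t:main} that we know of, is the Riemannian case of \cite{HZ3}. It consists of two separate arguments. For maps, M\'erigot's argument is run in charts, using the Hessian measure of a convex function and the Poincar\'e inequality for BV functions. For potentials, the dual potentials are interpolated, and joint convexity in the space and interpolation variables yields an estimate along segments. This gives a variance bound on balls, which is finally extended to $\X$ by the John condition.

\subsection{Proof strategy and organization of the paper}

From \cite{Merigot} and \cite{HZ3} we borrow the idea of exploiting the duality gap at a scale $h$. The new point is to let $h$ be an arbitrary Lipschitz \emph{function}, and then to choose it in terms of the unknown. Let $f$ be $\phi_\mu-\phi_\nu$, up to a constant. In Section \ref{s:key} we prove
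\begin{equation}\label{e:keyintro}
\int h\,|\nabla f|\dd\rho\leq C\Bigl(W_1(\mu,\nu)+\int_M h\,(h+|\nabla h|)\dd x\Bigr)
\end{equation}
by comparing $\phi_\mu(x)$ with its mean over the sphere of radius $h(x)$ around $x$. The integral of the difference is computed exactly, using the invariance of the Liouville measure (which also serves in \cite[Section 4]{KLM}, for another purpose).

The left-hand side of \eqref{e:keyintro} is linear in $h$, while the error term is quadratic. In Section \ref{s:potentials} we take $h=\eps\delta|f|$, where $\delta$ is a truncated distance to the boundary. For a small fixed $\eps$ the error is absorbed, as in a Caccioppoli inequality, and \eqref{e:potentials} follows. In Section \ref{s:maps} we take $h$ constant on $\X$ and obtain \eqref{e:maps}.

There is thus no regularization or interpolation of the potentials, and they are differentiated only once. No local variance bound and no covering of $\X$ is needed. The John condition enters only through a classical weighted $L^1$ Poincar\'e inequality, whose short proof is included. The only result on optimal transport that we quote is the existence theorem, Theorem \ref{t:mccann}.

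\subsection{Notation}

Integration against the Riemannian volume is written $\mathrm{d}x$ or $\mathrm{d}y$, and $\fint$ denotes an average. The unit sphere of $T_xM$ is $S_xM$, and $SM$ is the unit tangent bundle. Gradients of locally Lipschitz functions exist a.e.\ by Rademacher's theorem. The distance $W_1(\mu,\nu)$ is the infimum of $\int\dist(y,y')\dd\pi(y,y')$ over couplings $\pi$ of $\mu$ and $\nu$, so that $\int g\dd(\nu-\mu)\leq\mathrm{Lip}(g)\,W_1(\mu,\nu)$. We set
$$
\X_r:=\{x\in M\mid \dist(x,\X)\leq r\},\qquad D:=2+\diam(\X\cup\Y).
$$
The sets $\X_r$ are compact because $M$ is complete. The letter $C$ denotes constants which depend only on $M,\X,\Y$ and the bounds on the density.

\section{A weighted estimate on the gradients of the potentials}\label{s:key}

In this section we only assume that $\X$ is bounded, that $\Y$ is compact, and that $\rho$ is a probability measure on $\X$ with density at most $M_\rho$.

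\subsection{Statement of the estimate}

We use Kantorovich duality and McCann's theorem in the following form.

\begin{theorem}[{\cite{McCann}, \cite[Theorems 5.10 and 10.41]{Villani}}]\label{t:mccann}
For each $\mu\in\Prob(\Y)$ there exist a $\rho$-a.e.\ unique optimal map $T_\mu$ from $\rho$ to $\mu$, and functions $\phi_\mu:M\to\R$ and $\psi_\mu:\Y\to\R$, such that $\int\phi_\mu\dd\rho=0$,
\begin{equation}\label{e:conjugate}
\phi_\mu(x)=\min_{y\in\Y}\bigl(c(x,y)-\psi_\mu(y)\bigr),\qquad
\psi_\mu(y)=\min_{x\in\overline\X}\bigl(c(x,y)-\phi_\mu(x)\bigr),
\end{equation}
and, for $\rho$-a.e.\ $x$,
\begin{gather}
\phi_\mu(x)+\psi_\mu(T_\mu(x))=c(x,T_\mu(x)),\label{e:contact}\\
T_\mu(x)=\exp_x(-\nabla\phi_\mu(x)),\qquad |\nabla\phi_\mu(x)|=\dist(x,T_\mu(x)).\label{e:map}
\end{gather}
\end{theorem}

On $\X_2\times\Y$ the cost is $D$-Lipschitz in each variable. By \eqref{e:conjugate}, $\phi_\mu$ is therefore $D$-Lipschitz on $\X_2$, and $\psi_\mu$ is $D$-Lipschitz on $\Y$. In the same way, $\phi_\mu$ is locally Lipschitz on $M$. Our arguments apply to any choice of these functions, so that \eqref{e:potentials} with $\mu=\nu$ also gives the uniqueness of $\phi_\mu$ on $\X$ in the setting of Theorem \ref{t:main}.

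\begin{proposition}\label{p:key}
There is $C_0>0$ such that, for all $\mu,\nu\in\Prob(\Y)$ and every Lipschitz function $h:M\to[0,1]$ vanishing outside $\X_1$,
\begin{equation}\label{e:key}
\int_\X h\,|\nabla\phi_\mu-\nabla\phi_\nu|\dd\rho\leq C_0\Bigl(W_1(\mu,\nu)+\int_M h\,(h+|\nabla h|)\dd x\Bigr).
\end{equation}
\end{proposition}

\subsection{Semi-concavity and spherical means}

The proof rests on two lemmas. The first is the well-known semi-concavity of the squared distance (see for instance \cite{CMS}).

\begin{lemma}\label{l:semiconcave}
There is $\lambda>0$ such that, for $x\in\X_1$ and $p,w\in T_xM$ with $|p|\leq D$ and $|w|\leq1$,
$$
c(\exp_xw,\exp_xp)\leq\tfrac12|p|^2-\sca{p}{w}+\lambda|w|^2 .
$$
\end{lemma}

\begin{proof}
Let $w_s$ be the parallel transport of $w$ along $\sigma(s)=\exp_x(sp)$. The curve $\alpha(s)=\exp_{\sigma(s)}((1-s)w_s)$, $s\in[0,1]$, joins $\exp_xw$ to $\exp_xp$. Hence the left-hand side is at most $E(x,p,w):=\frac12\int_0^1|\dot\alpha|^2\dd s$, which is a smooth function of $(x,p,w)$. We have $E(x,p,0)=\frac12|p|^2$ and, by the first variation formula, $\nabla_wE(x,p,0)=-p$. Taylor's formula in $w$ gives the result, with a uniform $\lambda$ since $(x,p,w)$ ranges over a compact set.
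\end{proof}

The second lemma concerns the spherical mean with variable radius
$$
A_h\phi(x):=\fint_{S_xM}\phi\bigl(\exp_x(h(x)v)\bigr)\dd v .
$$
It is an exact counterpart, at finite radius, of the formula $-\frac12\int h^2\Delta\phi=\int h\sca{\nabla h}{\nabla\phi}$.

\begin{lemma}\label{l:means}
Let $\phi:M\to\R$ be locally Lipschitz, and let $h:M\to[0,\infty)$ be Lipschitz with compact support. Then
$$
\int_M(\phi-A_h\phi)\dd x=\int_M\fint_{S_xM}\sca{\nabla h(x)}{v}\,\bigl[\phi(\exp_x(h(x)v))-\phi(x)\bigr]\dd v\dd x .
$$
\end{lemma}

\begin{proof}
The function
$$
F(x,v):=\int_0^{h(x)}\bigl[\phi(\exp_x(sv))-\phi(x)\bigr]\dd s
$$
is Lipschitz and compactly supported on $SM$. Let $\Phi_t$ be the geodesic flow. Fix $(x,v)\in SM$ such that $\phi$ and $h$ are differentiable at $x$, and put $u(t)=\phi(\exp_x(tv))$ and $k(t)=h(\exp_x(tv))$. Then $F(\Phi_t(x,v))=\int_t^{t+k(t)}u(s)\dd s-k(t)u(t)$, whence
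$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}F(\Phi_t(x,v))
=\bigl(1+\sca{\nabla h(x)}{v}\bigr)\bigl[\phi(\exp_x(h(x)v))-\phi(x)\bigr]-h(x)\sca{\nabla\phi(x)}{v}.
$$
Since $\Phi_t$ preserves the Liouville measure $\mathrm dv\,\mathrm dx$, dominated convergence shows that this derivative has zero integral over $SM$. The last term is odd in $v$, so it does not contribute. What remains is the stated identity.
\end{proof}

\subsection{Proof of Proposition \ref{p:key}}

Set
$$
G(x,y):=c(x,y)-\phi_\mu(x)-\psi_\mu(y)\geq0,\qquad R:=\phi_\mu-A_h\phi_\mu+\lambda h^2 .
$$
Let $x\in\X_1$ and $y\in\Y$, and write $y=\exp_xp$ with $|p|=\dist(x,y)$. Since $\phi_\mu\leq c(\cdot,y)-\psi_\mu(y)$ on $M$, Lemma \ref{l:semiconcave} gives, for every $v\in S_xM$,
\begin{equation}\label{e:support}
\phi_\mu\bigl(\exp_x(h(x)v)\bigr)\leq\phi_\mu(x)+G(x,y)-h(x)\sca{p}{v}+\lambda h(x)^2 .
\end{equation}
By \eqref{e:conjugate} we may choose $y$ with $G(x,y)=0$, and averaging over $v$ then shows that $R(x)\geq0$. As $R$ vanishes outside $\X_1$, we have $R\geq0$ on $M$.

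For $\rho$-a.e.\ $x$, by \eqref{e:contact} and \eqref{e:map}, we can apply \eqref{e:support} with $(y,p)=(T_\mu(x),-\nabla\phi_\mu(x))$, for which $G=0$, and with $(y,p)=(T_\nu(x),-\nabla\phi_\nu(x))$. Together these two bounds give
$$
\phi_\mu(\exp_x(hv))\leq\phi_\mu(x)+G(x,T_\nu(x))+h\min\bigl(\sca{\nabla\phi_\mu}{v},\sca{\nabla\phi_\nu}{v}\bigr)+\lambda h^2,
$$
where $h$ and the gradients are evaluated at $x$. We average over $v$, using $\min(a,b)=\frac12(a+b)-\frac12|a-b|$. With $\kappa:=\frac12\fint_{\mathbb S^{d-1}}|v_1|\dd v>0$, we obtain
\begin{equation}\label{e:pointwise}
\kappa\,h(x)\,|\nabla\phi_\mu(x)-\nabla\phi_\nu(x)|\leq G(x,T_\nu(x))+R(x).
\end{equation}

It remains to integrate the right-hand side against $\rho$. By \eqref{e:conjugate} for $\nu$ and \eqref{e:contact} for $\mu$, we have $\phi_\nu-\phi_\mu\leq(\psi_\mu-\psi_\nu)\circ T_\mu$ $\rho$-a.e. Using also \eqref{e:contact} for $\nu$, we get
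\begin{align*}
\int_\X G(x,T_\nu(x))\dd\rho(x)&=\int_\X(\phi_\nu-\phi_\mu)\dd\rho+\int_\Y(\psi_\nu-\psi_\mu)\dd\nu\\
&\leq\int_\Y(\psi_\nu-\psi_\mu)\dd(\nu-\mu)\leq2D\,W_1(\mu,\nu).
\end{align*}
Finally, since $R\geq0$ and $\phi_\mu$ is $D$-Lipschitz on $\X_2$, Lemma \ref{l:means} yields
$$
\int_\X R\dd\rho\leq M_\rho\int_MR\dd x\leq M_\rho\int_M\bigl(D\,h|\nabla h|+\lambda h^2\bigr)\dd x .
$$
These two bounds and \eqref{e:pointwise} prove \eqref{e:key}.\qed

\section{Stability of Kantorovich potentials}\label{s:potentials}

We now make all the assumptions of Theorem \ref{t:main}. Let
$$
\delta(x):=\min\bigl(1,\dist(x,M\setminus\X)\bigr),
$$
with $\delta\equiv1$ if $\X=M$. This function is $1$-Lipschitz and vanishes outside $\X$.

\subsection{Proof of \eqref{e:potentials}}

A number $b$ is a \emph{median} of a function $u$ on $\X$ if each of the sets $\X\cap\{u\geq b\}$ and $\X\cap\{u\leq b\}$ has volume at least $\frac12\vol(\X)$. We need the following inequality, which is proved in Section \ref{s:poincare}.

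\begin{proposition}[Weighted Poincar\'e inequality]\label{p:poincare}
There is $C_1>0$ such that every locally Lipschitz function $u:M\to\R$ with median $0$ on $\X$ satisfies
$$
\int_\X|u|\dd x\leq C_1\int_\X\delta\,|\nabla u|\dd x .
$$
\end{proposition}

\begin{proof}[Proof of \eqref{e:potentials}]
Let $f:=\phi_\mu-\phi_\nu-b$, where $b$ is a median of $\phi_\mu-\phi_\nu$ on $\X$. On $\X$, the function $f$ is $2D$-Lipschitz with median $0$, so $|f|\leq2D^2$ there. As in the proof of Cheeger's inequality \cite{Cheeger}, we apply Proposition \ref{p:poincare} to $u=f|f|$, which also has median $0$:
\begin{equation}\label{e:cheeger}
\int_\X f^2\dd x\leq2C_1I,\qquad\text{where}\quad I:=\int_\X\delta\,|f|\,|\nabla f|\dd x<\infty .
\end{equation}
For $0<\eps\leq1/(2D^2)$, the function
$$
h:=\eps\,\delta\,|f|
$$
is Lipschitz, takes values in $[0,1]$ and vanishes outside $\X$. Almost everywhere in $\X$ we have $|\nabla h|\leq\eps(|f|+|\nabla f|)$, and hence $h(h+|\nabla h|)\leq\eps^2(2f^2+\delta|f||\nabla f|)$. Proposition \ref{p:key} and \eqref{e:cheeger} therefore give
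$$
m_\rho\,\eps\,I\leq C_0W_1(\mu,\nu)+C_0(4C_1+1)\,\eps^2I .
$$
Fix $\eps$, independently of $\mu$ and $\nu$, so small that $C_0(4C_1+1)\eps\leq m_\rho/2$. The last term is then absorbed by the left-hand side, and $I\leq CW_1(\mu,\nu)$. Since $\phi_\mu-\phi_\nu$ has zero mean under $\rho$ and differs from $f$ by a constant,
\[
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}^2\leq\int_\X f^2\dd\rho\leq2M_\rho C_1I\leq CW_1(\mu,\nu).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:poincare}}\label{s:poincare}

In $\R^d$, inequalities of this type are known as improved Poincar\'e inequalities \cite{BS}, \cite{Hurri}, \cite{DD}. We adapt the method of \cite{ADM} and \cite{DD}, which is to thicken each John curve into a cone of curves.

If $\X\neq M$, the curves of Definition \ref{d:john} have length at most $\ell:=\dist(x_0,M\setminus\X)/\eta$. If $\X=M$, we use minimizing geodesics instead, and set $\ell:=\diam(M)$. In both cases we let the curves rest at $x_0$ until time $\ell$. Thus, for some $a\in(0,1]$, every $x\in\X$ is joined to $x_0$ by a $1$-Lipschitz curve $\gamma:[0,\ell]\to\X$ such that
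\begin{equation}\label{e:cone}
\delta(\gamma(t))\geq2at\qquad\text{for all }t\in[0,\ell].
\end{equation}
By compactness we may decrease $a$ so that, for every $q\in\overline\X$, the map $\exp_q$ is injective with Jacobian at least $\frac12$ on the ball of radius $a\ell$ of $T_qM$.

Fix $x\in\X$ and such a curve $\gamma$. Let $P_t:T_{x_0}M\to T_{\gamma(t)}M$ be the parallel transport along $\gamma$, with $P_\ell=\mathrm{Id}$; it solves a linear ODE with bounded measurable coefficients. For $z$ in the open unit ball $\mathbb B$ of $T_{x_0}M$, the curve
$$
\gamma_z(t):=\exp_{\gamma(t)}(at\,P_tz),\qquad t\in[0,\ell],
$$
joins $x$ to $\exp_{x_0}(a\ell z)$. These curves have the following properties, with constants independent of $x$.
\begin{itemize}
\item[(i)] Each $\gamma_z$ is $C$-Lipschitz. Indeed, the velocity of $\gamma$, the vector field $atP_tz$ and its covariant derivative $aP_tz$ all have norm at most $1$, and $\exp$ has bounded differential on compact subsets of $TM$.
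\item[(ii)] If $t>0$ is fixed and $z$ is uniformly distributed in $\mathbb B$, then $\gamma_z(t)$ has density at most $Ct^{-d}$. It lies in the ball $B(\gamma(t),at)$, which by \eqref{e:cone} is contained in $B(x,2t)\cap\{\delta\geq at\}$.
\end{itemize}
By (ii), $u$ is differentiable at $\gamma_z(t)$ for a.e.\ $(t,z)$. We integrate the derivative of $u\circ\gamma_z$ and average over $z$. With $\bar u:=\fint_{\mathbb B}u(\exp_{x_0}(a\ell z))\dd z$, which does not depend on $x$, this gives
$$
|u(x)-\bar u|\leq C\int_0^\ell\fint_{\mathbb B}|\nabla u(\gamma_z(t))|\dd z\dd t
\leq C\int_0^\ell t^{-d}\int_{B(x,2t)\cap\{\delta\geq at\}}|\nabla u(y)|\dd y\dd t .
$$
The last expression no longer involves $\gamma$, and we integrate it over $x\in\X$. By compactness, $\vol(B(y,2t))\leq Ct^d$ for $y\in\X$ and $t\leq\ell$, so Tonelli's theorem yields
$$
\int_\X|u-\bar u|\dd x\leq C\int_0^\ell\int_{\{\delta\geq at\}}|\nabla u|\dd y\dd t\leq\frac Ca\int_\X\delta\,|\nabla u|\dd y .
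$$
A median minimizes $b\mapsto\int_\X|u-b|\dd x$, so the left-hand side is at least $\int_\X|u|\dd x$.\qed

\section{Stability of optimal transport maps}\label{s:maps}

We finally prove \eqref{e:maps}, under the assumptions of Section \ref{s:key} alone. For $\eps\in(0,1]$, Proposition \ref{p:key} with $h=\eps\max(0,1-\dist(\cdot,\X))$ gives
$$
\int_\X|\nabla\phi_\mu-\nabla\phi_\nu|\dd\rho\leq C_0\Bigl(\frac{W_1(\mu,\nu)}{\eps}+2\eps\vol(\X_1)\Bigr).
$$
We take $\eps=(W_1(\mu,\nu)/D)^{1/2}\leq1$, or let $\eps\to0$ if $\mu=\nu$. This bounds the integral by $CW_1(\mu,\nu)^{1/2}$.

By compactness, the maps $\exp_x$, $x\in\overline\X$, are uniformly Lipschitz on the balls of radius $D$ of $T_xM$. Hence, by \eqref{e:map}, for $\rho$-a.e.\ $x$,
$$
\dist(T_\mu(x),T_\nu(x))^2\leq D\dist(T_\mu(x),T_\nu(x))\leq C\,|\nabla\phi_\mu(x)-\nabla\phi_\nu(x)| .
$$
Integrating against $\rho$ gives \eqref{e:maps}, and Theorem \ref{t:main} is proved.\qed

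\begin{thebibliography}{99}

\bibitem{ADM} G. Acosta, R. G. Dur\'an and M. A. Muschietti, \emph{Solutions of the divergence operator on John domains}, Adv. Math. 206 (2006).

\bibitem{Berman} R. J. Berman, \emph{Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport}, Found. Comput. Math. 21 (2021).

\bibitem{BS} H. P. Boas and E. J. Straube, \emph{Integral inequalities of Hardy and Poincar\'e type}, Proc. Amer. Math. Soc. 103 (1988).

\bibitem{Brenier} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991).

\bibitem{CDM} G. Carlier, A. Delalande and Q. M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math. 25 (2025).

\bibitem{Cheeger} J. Cheeger, \emph{A lower bound for the smallest eigenvalue of the Laplacian}, in Problems in Analysis, Princeton University Press, 1970.

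\bibitem{CMS} D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. 146 (2001).

\bibitem{DM} A. Delalande and Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J. 172 (2023).

\bibitem{DD} I. Drelichman and R. G. Dur\'an, \emph{Improved Poincar\'e inequalities with weights}, J. Math. Anal. Appl. 347 (2008).

\bibitem{Ford} W. Ford, \emph{Quantitative stability, coercivity and uniqueness of optimal transport plans}, arXiv:2609.35574.

\bibitem{Gigli} N. Gigli, \emph{On H\"older continuity-in-time of the optimal transport map towards measures along a curve}, Proc. Edinb. Math. Soc. 54 (2011).

\bibitem{HZ1} B.-X. Han and Z.-N. Zhu, \emph{Stability of optimal transport on metric measure spaces}, arXiv:2602.19175.

\bibitem{HZ2} B.-X. Han and Z.-N. Zhu, \emph{Stability of Kantorovich potentials via heat kernel regularization}, arXiv:2609.39213.

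\bibitem{HZ3} B.-X. Han and Z.-N. Zhu, \emph{Stability of optimal transport on sub-Riemannian manifolds}, arXiv:2610.09688.

\bibitem{Hurri} R. Hurri-Syrj\"anen, \emph{An improved Poincar\'e inequality}, Proc. Amer. Math. Soc. 120 (1994).

\bibitem{KLM} J. Kitagawa, C. Letrouit and Q. M\'erigot, \emph{Stability of optimal transport maps on Riemannian manifolds}, arXiv:2504.05412.

\bibitem{LM} C. Letrouit and Q. M\'erigot, \emph{Gluing methods for quantitative stability of optimal transport maps}, arXiv:2411.04908.

\bibitem{McCann} R. J. McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. 11 (2001).

\bibitem{Merigot} Q. M\'erigot, \emph{Sharp stability of Brenier maps via quantitative regularity of potentials}, preprint, 2026.

\bibitem{MDC} Q. M\'erigot, A. Delalande and F. Chazal, \emph{Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space}, Proc. Mach. Learn. Res. 108 (2020).

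\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{WW} S. Wang and X. Wang, \emph{Quantitative stability of optimal transport via regularization}, arXiv:2610.09640.

\end{thebibliography}

\end{document}
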